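\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Short Convergence Proof for the Inexact Fixed-Point\\ Proximity Algorithm for $\ell_0$ Sparse Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Fang, Xu and Yan that their inexact fixed-point proximity algorithm converges to a local minimizer of an $\ell_0$ regularization model. The descent estimate that fixes the support of the iterates also shows that every cluster point is a fixed point. Convergence then follows from the triangle inequality. No averaged operators, convergence theorem for inexact fixed-point iterations, or subdifferential calculus are needed, and termination of the inner loop is proved directly. The argument gives somewhat more than the original theorem: one of the two stopping tests of the inner loop is not needed for convergence, so the upper bound on its parameter can be removed.

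\medskip\noindent
\textbf{Keywords} sparse regularization $\cdot$ $\ell_0$ norm $\cdot$ inexact algorithm $\cdot$ Fej\'er monotonicity
\end{abstract}

\section{Introduction}

Sparse models in imaging and machine learning seek a solution with few nonzero coefficients in a chosen basis or frame. Penalizing the number of these coefficients, the $\ell_0$ norm, gives a non-convex and discontinuous problem. A natural goal for an algorithm is then convergence of its whole sequence of iterates to a local minimizer.

Several algorithms based on hard thresholding meet this goal. Blumensath and Davies \cite{BD} treated least squares, and Lu \cite{Lu} treated convex fidelity terms with a Lipschitz gradient. Shen, Xu and Zeng \cite{SXZ,ZSX} developed fixed-point proximity algorithms for models involving a tight frame. These analyses share one observation: a nonzero thresholded entry cannot be small, so the support stops changing once the steps are short.

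In practice the convex subproblem in such an algorithm is often solved only approximately. Inexact non-convex methods are commonly analyzed under the Kurdyka--{\L}ojasiewicz property \cite{ABS,HL}. Fang, Xu and Yan \cite{FXY} proposed an inexact fixed-point proximity algorithm and proved its convergence to a local minimizer without this property. Theirs is the only proof of that theorem known to us. After fixing the support, they introduce a constrained convex problem, identify its solutions with the fixed points of an operator, and show that this operator is averaged. The argument passes through eight lemmas and seven propositions in their Sections 3 and 4. It also imports a convergence theorem for inexact iterations of averaged operators \cite{C04}, a convergence theorem for the inner solver \cite{LSXZ}, a characterization of local minimizers \cite{Xu}, and an error estimate \cite{R}.

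The purpose of this paper is to prove the same theorem with one lemma and three short propositions, importing none of these results. We keep the observation about supports and simplify the rest in two ways.

First, we use the relation $u^{k+1}-u^k\to0$ twice. In \cite{FXY} it serves only to fix the support. But the role of averagedness in the theory of fixed-point iterations is to produce this very relation. Since descent has already supplied it, both the proof of averagedness and the theorem that exploits it can be omitted.

Second, we measure inexactness only by the gradient residual that the algorithm computes. This residual controls both the error in the objective value and the distance to a fixed point. We therefore need no auxiliary sequence of exact solutions, and we make no use of the algorithm's test on function values in the convergence analysis.

The individual tools are classical, and we credit them where they appear. Our contribution is the shorter route through them and the resulting removal of a hypothesis.

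The paper has five sections. Section~\ref{sec:model} introduces the model and two residual estimates. Section~\ref{sec:alg} recalls the algorithm and shows that its inner loop terminates. Section~\ref{sec:conv} states and proves the convergence theorem, and Section~\ref{sec:end} concludes.

\section{Sparse Regularization Model}\label{sec:model}

In this section, we fix the notation and record the facts about the model that the proof uses.

The following assumptions, which are those of \cite{FXY}, hold throughout. The function $\psi:\R^d\to\R$ is convex, continuously differentiable and bounded below. The matrix $B\in\R^{d\times m}$ is arbitrary, $D\in\R^{n\times m}$ satisfies $D^\top D=I$, and $\lambda,\gamma>0$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, so that $\|Dv\|=\|v\|$. The support of $u$ is $\supp u:=\{i:u_i\ne0\}$, and $\|u\|_0$ is its cardinality. With $\mu:=\lambda/\gamma$, the problem is to minimize over $\R^n\times\R^m$ the function
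\begin{equation}\label{eq:F}
F(u,v):=f(u,v)+\lambda\|u\|_0,\qquad\text{where}\quad
f(u,v):=\psi(Bv)+\frac\mu2\|u-Dv\|^2 .
\end{equation}

The variable $u$ will be updated by means of the set-valued proximity operator
\[
\prox_{t\|\cdot\|_0}(b):=\operatorname*{argmin}_{u\in\R^n}\Big\{\frac1{2t}\|u-b\|^2+\|u\|_0\Big\},\qquad t>0.
\]
This minimization separates over the coordinates. A nonzero optimal coordinate is a critical point of the quadratic term, and it must do at least as well as zero. Hence
\begin{equation}\label{eq:hard}
u\in\prox_{t\|\cdot\|_0}(b),\quad u_i\neq0
\qquad\Longrightarrow\qquad
u_i=b_i,\quad |u_i|\ge\sqrt{2t}.
\end{equation}

For the variable $v$ we define the \emph{residual}
\[
r(u,v):=\mu^{-1}\nabla_vf(u,v)=\mu^{-1}B^\top\nabla\psi(Bv)+v-D^\top u .
\]
Since $D^\top D=I$, the function $F(u,\cdot)$ is strongly convex with modulus $\mu$. Its unique minimizer is the unique zero of $r(u,\cdot)$. In the notation of \cite{FXY}, this point is $\mathcal S(D^\top u)$, where $\mathcal S:=(I+\mu^{-1}\nabla(\psi\circ B))^{-1}$. The next two estimates are standard consequences of strong convexity; for the second, compare \cite[Proposition 3]{R}.

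\begin{lemma}\label{lem:res}
Let $u,\bar u\in\R^n$ and $v,\bar v\in\R^m$.
\begin{enumerate}
\item[(a)] $F(u,v)\le F(u,\bar v)+\frac\mu2\|r(u,v)\|^2$.
\item[(b)] If $r(\bar u,\bar v)=0$, then $\|v-\bar v\|\le\|u-\bar u\|+\|r(u,v)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Strong convexity gives
\[
F(u,\bar v)-F(u,v)\ge\mu\langle r(u,v),\bar v-v\rangle+\frac\mu2\|\bar v-v\|^2\ge-\frac\mu2\|r(u,v)\|^2,
\]
which is (a). Monotonicity of $\nabla\psi$ gives
\[
\langle r(u,v)-r(\bar u,\bar v),\,v-\bar v\rangle\ge\|v-\bar v\|^2-\langle u-\bar u,\,D(v-\bar v)\rangle,
\]
and (b) follows by the Cauchy--Schwarz inequality.
\end{proof}

\section{Inexact Fixed-Point Proximity Algorithm}\label{sec:alg}

In this section, we restate Algorithm 1 of \cite{FXY} and verify that it produces an infinite sequence. The gradient written $\nabla H(v;u)$ there equals $\mu\,r(u,v)$ here.\footnote{The pseudocode in the arXiv version of \cite{FXY} has $D^\top$ in place of $D$ in \eqref{eq:u}. We follow equation (3.11) of that paper, as the dimensions require.}

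\begin{algorithm}\label{alg}
Take $\alpha\in(0,1)$, positive numbers $p,q,\rho'$, positive tolerances $e^2,e^3,\dots$, and any $(u^1,v^1,w^1)\in\R^n\times\R^m\times\R^d$. For $k=1,2,\dots$, proceed as follows.
\begin{enumerate}
\item Choose any
\begin{equation}\label{eq:u}
u^{k+1}\in\prox_{\alpha\gamma\|\cdot\|_0}\big((1-\alpha)u^k+\alpha Dv^k\big).
\end{equation}
\item If $u^{k+1}=u^k$ and $r(u^{k+1},v^k)=0$, set $(v^{k+1},w^{k+1}):=(v^k,w^k)$.
\item Otherwise, start from $(v_1,w_1):=(v^k,w^k)$ and run the inner loop
\begin{align}
v_{l+1}&:=\frac{1}{p+\mu}\big(\mu D^\top u^{k+1}+pv_l-B^\top w_l\big),\label{eq:inv}\\
w_{l+1}&:=\frac1q\big(I-(I+q\nabla\psi)^{-1}\big)\big(qw_l+B(2v_{l+1}-v_l)\big).\label{eq:inw}
\end{align}
Set $(v^{k+1},w^{k+1}):=(v_l,w_l)$ for the first $l\ge2$ that passes both tests
\begin{align}
\mu\|r(u^{k+1},v_l)\|&\le e^{k+1},\label{eq:test1}\\
F(u^{k+1},v_l)&\le F(u^{k+1},v^k)+\frac{\rho'}2\|u^{k+1}-u^k\|^2.\label{eq:test2}
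\end{align}
\end{enumerate}
\end{algorithm}

The inner loop is a primal-dual iteration \cite{CP,LSXZ}. The matrix $M$ below comes from the analysis of He and Yuan \cite{HY}; for the boundary case $pq=\|B\|^2$ see also \cite{Con}. Only the convergence of $v_l$ matters here, and one telescoping sum gives it.

\begin{proposition}\label{prop:inner}
If $pq\ge\|B\|^2$, then every inner loop of Algorithm~\ref{alg} terminates.
\end{proposition}

\begin{proof}
Let $\hat v$ minimize $F(u^{k+1},\cdot)$ and let $\hat w:=\nabla\psi(B\hat v)$, so that $\mu D^\top u^{k+1}=\mu\hat v+B^\top\hat w$. Put
\[
z_l:=\begin{pmatrix}v_l-\hat v\\ w_l-\hat w\end{pmatrix},\qquad
M:=\begin{pmatrix}pI&-B^\top\\-B&qI\end{pmatrix}.
\]
The matrix $M$ is positive semidefinite because $pq\ge\|B\|^2$. Equation \eqref{eq:inw} says that $w_{l+1}=\nabla\psi(y_l)$, where $y_l:=q(w_l-w_{l+1})+B(2v_{l+1}-v_l)$. By \eqref{eq:inv} and the definition of $y_l$,
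\[
M(z_l-z_{l+1})=
\begin{pmatrix}\mu(v_{l+1}-\hat v)+B^\top(w_{l+1}-\hat w)\\ (y_l-B\hat v)-B(v_{l+1}-\hat v)\end{pmatrix}.
\]
Take the inner product with $z_{l+1}$. The two cross terms cancel, and $\langle y_l-B\hat v,w_{l+1}-\hat w\rangle\ge0$ by monotonicity of $\nabla\psi$. Therefore
\[
\mu\|v_{l+1}-\hat v\|^2\le\langle M(z_l-z_{l+1}),z_{l+1}\rangle
\le\tfrac12\langle Mz_l,z_l\rangle-\tfrac12\langle Mz_{l+1},z_{l+1}\rangle,
\]
where the last step uses the semidefiniteness of $M$. Summing over $l$ shows that $v_l\to\hat v$.

Both tests hold strictly with $\hat v$ in place of $v_l$. For \eqref{eq:test1}, this is because $r(u^{k+1},\hat v)=0$. For \eqref{eq:test2}, it is because $\hat v$ is the unique minimizer and the loop is entered only if $u^{k+1}\ne u^k$ or $v^k\ne\hat v$. By continuity, $v_l$ passes both tests for all large $l$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

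In this section, we prove the convergence theorem. For $C\subseteq\{1,\dots,n\}$, let $P_C$ be the orthogonal projection that sets the coordinates outside $C$ to zero. The hypothesis of the theorem involves the operator
\[
\mathcal T_C(u):=P_C\big((1-\alpha)u+\alpha D\,\mathcal S(D^\top u)\big).
\]

\begin{theorem}\label{thm}
Let $\{(u^k,v^k)\}$ be generated by Algorithm~\ref{alg} with $\alpha\in(0,1)$, $\rho'>0$, $pq\ge\|B\|^2$ and $\sum_{k\ge1}e^{k+1}<\infty$. Then $\supp u^k$ equals a fixed set $C$ for all large $k$. If $\mathcal T_C$ has a fixed point, then $(u^k,v^k)$ converges to a local minimizer $(u^*,v^*)$ of $F$, and $\supp u^*=C$.
\end{theorem}

For this set $C$, the operator $\mathcal T_C$ is the operator $\mathcal T$ of \cite{FXY}. Thus Theorem~\ref{thm} contains \cite[Theorem 1]{FXY}, which assumes in addition that $\rho'<\mu(1-\alpha)/\alpha$ and $pq>\|B\|^2$.

For the rest of the section, $\{(u^k,v^k)\}$ is a sequence as in the first sentence of the theorem. It is well defined by Proposition~\ref{prop:inner}. Put $\varepsilon_k:=\|r(u^k,v^k)\|$. Both Step 2 and Step 3 of the algorithm give $\mu\varepsilon_{k+1}\le e^{k+1}$, so
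\begin{equation}\label{eq:sum}
\sum_{k\ge1}\varepsilon_k<\infty .
\end{equation}
From here on we use only \eqref{eq:u} and \eqref{eq:sum}.

We begin with the descent argument of \cite{BD,Lu,SXZ,FXY}. As in other inexact methods, for example \cite{HL}, we allow the objective to increase by summable amounts.

\begin{proposition}\label{prop:support}
We have $u^{k+1}-u^k\to0$. Moreover, there are $N\ge2$ and a set $C$ such that, for all $k\ge N$, $\supp u^k=C$ and
\begin{equation}\label{eq:frozen}
u^{k+1}=P_C\big((1-\alpha)u^k+\alpha Dv^k\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $s:=u^{k+1}-u^k$ and $g:=u^k-Dv^k$. By \eqref{eq:u}, the point $u^{k+1}$ minimizes $\frac{\mu}{2\alpha}\|u-u^k+\alpha g\|^2+\lambda\|u\|_0$. Comparison with $u=u^k$ gives
\[
\mu\langle g,s\rangle+\lambda\|u^{k+1}\|_0-\lambda\|u^k\|_0\le-\frac{\mu}{2\alpha}\|s\|^2 .
\]
Adding $\frac\mu2\|s\|^2$ to both sides turns the left side into $F(u^{k+1},v^k)-F(u^k,v^k)$. With Lemma~\ref{lem:res}(a) we obtain
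\[
F(u^{k+1},v^{k+1})+\frac{\mu(1-\alpha)}{2\alpha}\|u^{k+1}-u^k\|^2\le F(u^k,v^k)+\frac\mu2\varepsilon_{k+1}^2 .
\]
Since $F$ is bounded below and $\sum_k\varepsilon_k^2<\infty$, summing over $k$ shows that $u^{k+1}-u^k\to0$. For $k\ge2$, a change of support forces $\|u^{k+1}-u^k\|\ge\sqrt{2\alpha\gamma}$ by \eqref{eq:hard}. Hence the support is eventually a fixed set $C$, and \eqref{eq:hard} then gives \eqref{eq:frozen}.
\end{proof}

Call a pair $(\bar u,\bar v)$ a \emph{fixed pair} if
\begin{equation}\label{eq:pair}
\bar u=P_C\big((1-\alpha)\bar u+\alpha D\bar v\big)\qquad\text{and}\qquad r(\bar u,\bar v)=0 .
\end{equation}
This says exactly that $\bar v=\mathcal S(D^\top\bar u)$ and $\bar u=\mathcal T_C(\bar u)$. The next proof replaces the operator theory in \cite{FXY}. It is a quasi-Fej\'er argument \cite{C01} that combines nonexpansiveness with vanishing steps, an idea found in Opial \cite{O}. Related arguments for exact hard thresholding appear in \cite{Lu,ZZ}.

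\begin{proposition}\label{prop:conv}
If a fixed pair exists, then $(u^k,v^k)$ converges to a fixed pair.
\end{proposition}

\begin{proof}
Let $(\bar u,\bar v)$ be any fixed pair and let $k\ge N$. Lemma~\ref{lem:res}(b) gives $\|v^k-\bar v\|\le\|u^k-\bar u\|+\varepsilon_k$. Subtracting the first equation of \eqref{eq:pair} from \eqref{eq:frozen}, we find
\[
\|u^{k+1}-\bar u\|\le(1-\alpha)\|u^k-\bar u\|+\alpha\|v^k-\bar v\|\le\|u^k-\bar u\|+\varepsilon_k .
\]
Thus the quantity
\[
a_k(\bar u):=\|u^k-\bar u\|+\sum_{j\ge k}\varepsilon_j
\]
is nonincreasing for $k\ge N$, and it bounds both $\|u^k-\bar u\|$ and $\|v^k-\bar v\|$.

In particular, the iterates are bounded and have a cluster point $(u^*,v^*)$. Since $u^{k+1}-u^k\to0$, passing to the limit in \eqref{eq:frozen} along a subsequence shows that this point satisfies the first equation of \eqref{eq:pair}. It satisfies the second because $r$ is continuous and $\varepsilon_k\to0$. So the preceding paragraph applies to $(u^*,v^*)$. The nonincreasing sequence $a_k(u^*)$ has a subsequence tending to zero, hence it tends to zero, and $(u^k,v^k)\to(u^*,v^*)$.
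\end{proof}

It remains to see that the limit is a local minimizer. The reason is well known \cite{Lu,Xu,ZDL}: enlarging the support costs at least $\lambda$, which a small change in $f$ cannot repay.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
Proposition~\ref{prop:support} provides $C$. If $\mathcal T_C$ has a fixed point, then by Proposition~\ref{prop:conv} the iterates converge to a fixed pair $(u^*,v^*)$. For $i\in C$ and $k\ge N$ we have $|u_i^k|\ge\sqrt{2\alpha\gamma}$, so $\supp u^*=C$. By \eqref{eq:pair},
\[
\nabla_vf(u^*,v^*)=0\qquad\text{and}\qquad
\frac{\partial f}{\partial u_i}(u^*,v^*)=\mu(u^*-Dv^*)_i=0\quad\text{for } i\in C.
\]
Since $f$ is convex, $(u^*,v^*)$ minimizes $f$ on the subspace $\{(u,v):\supp u\subseteq C\}$.

Every $(u,v)$ close enough to $(u^*,v^*)$ satisfies $\supp u\supseteq C$ and $f(u,v)>f(u^*,v^*)-\lambda$. If $\supp u=C$, then $\|u\|_0=\|u^*\|_0$ and $f(u,v)\ge f(u^*,v^*)$. Otherwise $\|u\|_0\ge\|u^*\|_0+1$. In both cases $F(u,v)\ge F(u^*,v^*)$.
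\end{proof}

\section{Conclusion}\label{sec:end}

The convergence theorem of Fang, Xu and Yan follows from one descent inequality and one monotone sequence, together with a telescoping sum for the inner loop. Its fixed-point hypothesis is also necessary for convergence, since the proof of Proposition~\ref{prop:conv} shows that every cluster point is a fixed pair.

Because Section~\ref{sec:conv} uses only \eqref{eq:u} and \eqref{eq:sum}, the conclusion holds for any inner solver with summable residuals, and it holds if test \eqref{eq:test2} is deleted. This is an asymptotic statement. It does not conflict with the instability reported for large $\rho'$ in \cite[Section 5]{FXY}: those runs use $e^{k+1}=10^{16}/k^2$ and at most $10^5$ iterations, so the tolerance never falls below $10^6$. With tolerances that loose, test \eqref{eq:test2} remains a useful practical safeguard.

\end{document}
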